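# When Can a Scalar Weight Safely Combine Observational and Interventional Estimates? Exact Eigenvalue Conditions in the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kladny et al. (2023) combine interventional and confounded observational least squares estimates through scalar, diagonal or full weight matrices. We determine exactly when a data-dependent weight from each class can beat the interventional estimator for every confounding bias. We work in their Gaussian linear model, with total mean squared error conditional on the design matrices. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the covariance of the interventional estimator. A scalar weight in $[0,1]$ can succeed if and only if $\lambda_1<\sum_{j>1}\lambda_j$. This extends a classical necessary condition from radial weights to arbitrary functions of the data. For real scalar weights the classical condition is no longer necessary: success is possible if and only if $\lambda_k<\sum_{j>k}\lambda_j$ for *some* $k$, and it suffices to let the weight exceed one by an arbitrarily small amount. Diagonal weights in $[0,1]$ can succeed if and only if $p\ge3$. The existence results allow unknown noise variances, and the impossibility results hold even if the variances are known.

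## 1 Introduction

A small experiment gives an unbiased but noisy estimate $\hat\alpha_I$ of a vector of causal effects. A large observational study gives a precise estimate $\hat\alpha_O$ with unknown bias. Kladny et al. (2023) study the combinations
$$\hat\alpha_W=W\hat\alpha_I+(I_p-W)\hat\alpha_O .$$
They derive the oracle scalar, diagonal and full weights, study the consistency of estimated weights, and compare matrix weights with a scalar Stein-type weight in simulations.

A natural finite-sample strengthening of consistency is that $\hat\alpha_W$ should never have larger mean squared error than $\hat\alpha_I$, however strong the confounding. We call such a weight *safe*. This gives a precise form to the question behind their proposal: when does one need a matrix?

Oracle comparisons cannot answer this question, since a scalar weight may depend on the data in complicated ways. It may, for example, use the direction of $\hat\alpha_I-\hat\alpha_O$ as well as its length. We allow all measurable weights. For Gaussian noise and fixed designs, the answer is as follows.

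| Class of weights | A safe improvement exists if and only if |
|---|---|
| scalar, in $[0,1]$ | $\lambda_1<\lambda_2+\dots+\lambda_p$ |
| scalar, real | $\lambda_k<\lambda_{k+1}+\dots+\lambda_p$ for some $k$ |
| diagonal in $[0,1]$, or any matrix | $p\ge3$ |

Our contributions are these:

- We prove necessity in the first row for every data-dependent weight that is at most one (Thm. 4.1). Sufficiency is classical.
- We prove both directions of the second row (Thm. 4.2). Allowing weights slightly above one raises the condition number that scalar weights can always tolerate from $p-1$ to $2^{p-2}$ (Cor. 4.3).
- We give an explicit example in which no weight in $[0,1]$ safely gains anything, while a safe real scalar weight removes more than 12% of the error when the observational estimate is unbiased and sufficiently precise (§5).

The third row is a short consequence of classical ideas and is included for comparison (Prop. 4.5).

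## 2 Related Work

For $x\sim N(\theta,\Sigma)$ and squared error loss, the estimator $x$ is admissible if and only if $p\le2$ (Stein, 1956; James and Stein, 1961). For $p\ge3$, Berger (1976) gave matrix shrinkage rules that dominate it for every $\Sigma$.

The closest earlier results concern *radial* scalar rules, which multiply $x$ by a function of $x^\top\Sigma^{-1}x$. Such a rule can dominate $x$ if and only if $\operatorname{Tr}\Sigma>2\lambda_1$ (Bock, 1975; Brown, 1975; see the account in Tan, 2015, §2). Tan (2015) develops matrix rules that avoid this restriction. We know of no earlier necessary condition for general scalar rules, and of no dominating scalar rule with $\operatorname{Tr}\Sigma\le2\lambda_1$.

Green and Strawderman (1991) and Green et al. (2005) applied shrinkage to the combination of biased and unbiased estimators. Rosenman et al. (2020) brought it to causal inference, and their Lemma 1 shows that a scalar weight dominates when $\operatorname{Tr}\Sigma\ge4\lambda_1$. For a single effect, the limits of such combinations are studied by Chen et al. (2021) and Oberst et al. (2022).

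Our constructions use the identity of Stein (1981). Our impossibility proofs follow the tradition of turning risk comparisons into differential inequalities (Hodges and Lehmann, 1951; Brown, 1971). They use a standard barrier method, including an a priori bound in the style of Keller (1957) and Osserman (1957). The new step is to show that the *mean weight* satisfies an Ornstein–Uhlenbeck inequality from which coordinates can be eliminated one at a time.

## 3 Setting & Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $\langle x\rangle^2=1+|x|^2$. The density of $N(0,vI)$ is $\varphi_v$, and $\varphi=\varphi_1$.

**Causal Model and Data.** In the model of Kladny et al. (2023), a hidden confounder $Z$ affects the treatment $X=BZ+N_X\in\mathbb R^p$ and the outcome $Y=\gamma^\top Z+\alpha^\top X+N_Y$. The variables $Z,N_X,N_Y$ are independent centered Gaussians. The experiment assigns $X$ independently of $(Z,N_Y)$.

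We condition on the design matrices $X_I\in\mathbb R^{m\times p}$ and $X_O\in\mathbb R^{n\times p}$, assume that both have rank $p$, and assume $m>p$. The outcome vectors are then independent, with
$$Y_I\sim N(X_I\alpha,\sigma_I^2I_m),\qquad Y_O\sim N(X_O(\alpha+\Delta),\sigma_O^2I_n). \tag{1}$$
Here $\Delta$ is the confounding bias and $\sigma_I,\sigma_O>0$. We let $(\alpha,\Delta)$ range over $\mathbb R^{2p}$. App. C shows that our theorems are unchanged if one admits only parameters that arise from the structural model.

**Pure Estimators.** The least squares estimators satisfy $\hat\alpha_I\sim N(\alpha,\Sigma)$ and $\hat\alpha_O\sim N(\alpha+\Delta,\Sigma_O)$, where
$$\Sigma=\sigma_I^2(X_I^\top X_I)^{-1},\qquad \Sigma_O=\sigma_O^2(X_O^\top X_O)^{-1}.$$
Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, and put $T=\operatorname{Tr}\Sigma=\operatorname{MSE}(\hat\alpha_I)$. We also use
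$$\xi=\hat\alpha_I-\hat\alpha_O,\qquad U=\frac{|Y_I-X_I\hat\alpha_I|^2}{\lambda_{\max}(X_I^\top X_I)}\sim\lambda_p\chi^2_\nu,\qquad \nu=m-p.$$
The residuals, and hence $U$, are independent of $(\hat\alpha_I,\hat\alpha_O)$.

**Assessing Weights.** A weight $W$ is any measurable matrix-valued function of the data and of independent randomization, such as cross-validation folds. It is scalar if $W=wI_p$. We write $\operatorname{MSE}(\hat\alpha_W)=\mathbb E|\hat\alpha_W-\alpha|^2$.

**Definition 3.1.** For given variances, a weight is *safe* if $\operatorname{MSE}(\hat\alpha_W)\le T$ for all $(\alpha,\Delta)$. A safe weight may use the variances. A weight is *improving* if it does not use them and $\operatorname{MSE}(\hat\alpha_W)<T$ for all $(\alpha,\Delta,\sigma_I,\sigma_O)$.

Our results involve the conditions
$$\lambda_k<\lambda_{k+1}+\dots+\lambda_p. \tag{$C_k$}$$
They depend only on $X_I$, so they can be checked before any outcome is observed. Note that $(C_k)$ forces $k\le p-2$.

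## 4 Safe Weighting Schemes

### 4.1 Convex Scalar Weights

**Theorem 4.1.** *In model (1):*

1. *If $(C_1)$ holds, there is an improving scalar weight with values in $[0,1]$.*
2. *If $(C_1)$ fails, every safe scalar weight with $w\le1$ equals $1$ almost surely.*

The proof is in Apps. A.1 and A.3. Part 2 covers plug-in, positive-part, pretest and cross-validated choices of $w\in[0,1]$. Suppose that one direction carries at least half of the interventional variance. Then any such rule that uses $\hat\alpha_O$ with positive probability is strictly worse than $\hat\alpha_I$ at some $(\alpha,\Delta)$.

### 4.2 Real Scalar Weights

The oracle scalar weight of Kladny et al. (2023) always lies in $[0,1]$. One might therefore expect nothing to be gained from $w>1$, which moves the estimate *away* from $\hat\alpha_O$. The next theorem shows otherwise.

**Theorem 4.2.** *In model (1):*

1. *If $(C_k)$ holds for some $k$, then for every $\delta>0$ there is an improving scalar weight with values in $[1-\delta,1+\delta]$.*
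2. *If $(C_k)$ fails for every $k$, every safe real scalar weight equals $1$ almost surely.*

The proof is in Apps. A.2 and A.4. To describe the weight for $k\ge2$, write $\xi=(y,z)$ in an eigenbasis of $\Sigma$, where $y$ contains the $r=k-1$ noisiest coordinates. Then
$$w=1-c\left(\eta^{-r/2}e^{-|y|^2/(2\eta U)}-\epsilon\,e^{-|y|^2/(2U)}\right)\frac{U}{U+|z|^2}, \tag{2}$$
with small constants $\epsilon,\eta,c>0$ that depend only on $X_I$ and $\delta$.

The intuition is as follows. The first term shrinks toward $\hat\alpha_O$ only when the two estimates nearly agree in the noisy coordinates, so it acts almost entirely on $z$. It still causes a small loss if that agreement was an accident and the bias in $y$ is large. The second term has the opposite sign and a wider range, and it repays this loss.

**Corollary 4.3.** *In model (1), an improving scalar weight in $[0,1]$ exists whenever $\lambda_1/\lambda_p<p-1$. An improving real scalar weight exists whenever $\lambda_1/\lambda_p<2^{p-2}$. For $p\ge3$, both bounds are sharp.*

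*Proof.* Failure of $(C_1)$ gives $\lambda_1\ge(p-1)\lambda_p$. If every $(C_k)$ fails, each tail sum $\sum_{j\ge k}\lambda_j$ is at least twice the next, so $\lambda_1\ge\sum_{j\ge2}\lambda_j\ge2^{p-2}\lambda_p$. The spectra $(p-1,1,\dots,1)$ and $(2^{p-2},\dots,2,1,1)$ show sharpness. ∎

If $w=1-s(\xi)$ with $s$ sufficiently regular, Stein's identity gives
$$T-\operatorname{MSE}(\hat\alpha_W)=\mathbb E[\mathcal Ss(\xi)],\qquad \mathcal Ss(x)=2\operatorname{div}\big(s(x)\Sigma x\big)-s(x)^2|x|^2. \tag{3}$$

**Remark 4.4.** The usual way to prove safety is to check that $\mathcal Ss\ge0$ pointwise. For $s\in C^1$, this method cannot get past $(C_1)$. Indeed, $\mathcal Ss\ge0$ makes $\tau\mapsto e^{\tau T}s(e^{\tau\Sigma}x)$ nondecreasing, with limit $0$ as $\tau\to-\infty$. Hence $s\ge0$, and Thm. 4.1 applies.

### 4.3 Matrix Weights

**Proposition 4.5.** *In model (1) with $p\ge3$, there is an improving weight that is diagonal in the original treatment coordinates and has entries in $[0,1]$. If $p\le2$, every safe weight gives $\hat\alpha_W=\hat\alpha_I$ almost surely.*

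The proof, in App. A.1, restricts a rule of the type of Berger (1976) to a cone. Thus, for $p\ge3$, a safe improvement requires a non-scalar weight exactly when each eigenvalue is at least the sum of all those after it.

## 5 A Worked Example

The constants in (2) may be very small. The following example shows that the phenomenon can be substantial. It corresponds to an orthogonal design in which one treatment can be varied only slightly.

**Proposition 5.1.** *In model (1), let $l=p-1\ge29$, and let $\Sigma=\operatorname{diag}(l,1,\dots,1)$ be known. Write $\xi=(\sqrt l\,y,z)$ with $y\in\mathbb R$ and $z\in\mathbb R^l$. The scalar weight*
$$w=1-\frac{(3-4y^2)e^{-3y^2/2}}{5}\cdot\frac{l-4}{|z|^2}$$
*has $\operatorname{MSE}(\hat\alpha_W)<T$ for all $\alpha,\Delta,\Sigma_O$. If $\Delta=0$ and $\Sigma_O$ is sufficiently small, then $\operatorname{MSE}(\hat\alpha_W)<0.88\,T$.*

The proof is in App. A.5. Here $(C_1)$ fails, so the only safe scalar weight in $[0,1]$ is $w=1$. In particular, clipping the displayed weight to $[0,1]$ destroys its safety.

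A matrix weight does better still. James–Stein shrinkage of $z$ alone gains $l-2$, nearly half of $T$, when $\Delta=0$ and $\Sigma_O\to0$.

## 6 Discussion

**The One-Sample Problem.** The same two conditions decide whether $x\sim N(\theta,\Sigma)$, with $\Sigma$ known, is dominated by a rule $w(x)x$ with $w\in[0,1]$ or with $w\in\mathbb R$. If such a rule dominates $x$, conditioning on $\hat\alpha_O$ shows that $w(\xi)$ is safe, so our impossibility results apply. Conversely, our constructions work with $\hat\alpha_O\equiv0$ and a simulated $U$, which can then be averaged out by Jensen's inequality.

**Other Quadratic Losses.** Scalar weights commute with linear changes of coordinates. For the loss $(\hat\alpha-\alpha)^\top Q(\hat\alpha-\alpha)$ with $Q\succ0$, Thms. 4.1 and 4.2 therefore hold with the eigenvalues of $Q^{1/2}\Sigma Q^{1/2}$.

**Limitations.** The impossibility results concern exact safety at a given design. They do not exclude weights that are safe only on average over random designs, or weights with a small excess risk. We also do not determine the largest gain available to a safe scalar weight.

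## 7 Conclusion

In the Gaussian linear model with fixed designs, the spectrum of the interventional covariance alone decides which classes of weights can safely improve on the experiment. The classical trace condition is the exact limit for convex scalar combinations. Real scalar weights go further, and fail only when every eigenvalue is at least the sum of those after it.

# Appendix

## A Proofs

For scalar weights, we rotate coordinates so that $\Sigma$ is diagonal and put $s=1-w$. Then $\hat\alpha_W=\hat\alpha_I-s\xi$. The *gain* is $T-\operatorname{MSE}(\hat\alpha_W)$. The letter $C$ denotes finite constants that may change from line to line.

If $N$ is standard normal in dimension $l\ge3$ and $J\sim\operatorname{Poisson}(|\theta|^2/2)$, then
$$\mathbb E|\theta+N|^{-2}=\mathbb E\frac1{l-2+2J}\le\mathbb E\frac1{1+J}\le\min\{1,2|\theta|^{-2}\}\le3\langle\theta\rangle^{-2}. \tag{4}$$

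The weights in Apps. A.1 and A.2 are invariant under rescaling of the outcomes, and their constants do not depend on the variances. In those two subsections we may therefore assume $\lambda_p=1$, so that $U\sim\chi^2_\nu$. We write $b_u(x)=u/(u+|x|^2)$ and apply (3) conditionally on $U$.

### A.1 Theorem 4.1, Part 1, and Proposition 4.5

The size-biased law of $U$ is $\chi^2_{\nu+2}$. Under it, $U$ and $1/(U+|x|^2)$ are negatively correlated. Hence, for every $x$,
$$\mathbb E[b_U(x)^2]\,|x|^2\le\mathbb E[Ub_U(x)]\le(\nu+2)\,\mathbb E[b_U(x)]. \tag{5}$$

**Scalar weights.** Take $s=c\,b_U(\xi)$. We have
$$\operatorname{div}(b_u\Sigma x)=b_u\Big(T-\frac{2x^\top\Sigma x}{u+|x|^2}\Big)\in\big[(T-2\lambda_1)b_u,\;Tb_u\big]. \tag{6}$$
By (3) and (5), the gain is at least $c\{2(T-2\lambda_1)-c(\nu+2)\}\,\mathbb E\,b_U(\xi)$. Under $(C_1)$ this is positive for all small $c>0$, and $w\in[1-c,1]$.

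**Diagonal weights.** Here we keep the original coordinates. Let $P=X_I^\top X_I/\lambda_{\max}(X_I^\top X_I)$, which equals $\Sigma^{-1}$ under our normalization. A minimizer of $x^\top Px$ on the probability simplex satisfies $(Px)_j\ge x^\top Px>0$ for all $j$. Perturbing it shows that the open cone
$$K=\{x:\ x_j\ne0\text{ and }0<(Px)_j/x_j<L\text{ for all }j\}$$
is nonempty for some $L$.

Put $g(x)=c\,1_K(x)b_U(x)Px$ with $c\le1/L$. Then $\hat\alpha_I-g(\xi)=\hat\alpha_W$ for a diagonal $W$ with entries in $[0,1]$. Let $f$ be the conditional density of $\xi$ given $\hat\alpha_O$. Integration by parts along rays gives
$$\mathbb E[g(\xi)^\top(\hat\alpha_I-\alpha)\mid\hat\alpha_O,U]=-c\int_Kb_U\,x^\top\nabla f=c\int_K\operatorname{div}(b_Ux)f\ge c(p-2)\int_Kb_Uf.$$
Since $\|P\|_2=1$, (5) shows that the gain is at least $c\{2(p-2)-c(\nu+2)\}\,\mathbb E[1_K(\xi)b_U(\xi)]$. This is positive for $p\ge3$ and small $c$.

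**The case $p\le2$.** Fix $\alpha+\Delta$. All data other than $\hat\alpha_I$ then act as independent randomization. If a safe estimator differed from $\hat\alpha_I$ with positive probability, the average of the two would have risk below $T$ for every $\alpha$, by strict convexity. Its conditional expectation given $\hat\alpha_I$ would then contradict the admissibility of $\hat\alpha_I$ in dimension at most two. ∎

### A.2 Theorem 4.2, Part 1

App. A.1 covers $k=1$. Let $k\ge2$, and put
$$r=k-1,\qquad l=p-r\ge3,\qquad \kappa=\sum_{j>k}\lambda_j-\lambda_k>0.$$
After absorbing a constant into $c$, the weight (2) corresponds to $s=cs_0$, where
$$s_0(y,z)=U^{r/2}\big(\varphi_{\eta U}(y)-\epsilon\varphi_U(y)\big)b_U(z),\qquad 0<\eta\le\tfrac23,\quad 0<\epsilon\le1.$$
The derivatives $\partial_j(x_js_0)$ are bounded uniformly in $x$ and $U$, and $s_0^2|x|^2\le CU$. This justifies (3) and the exchanges of expectations below.

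Since $\operatorname{Cov}(\xi)\succeq I_p$, the law of $\xi$ is a mixture of laws $N(\theta,I_p)$. It therefore suffices to prove $\mathbb E[\mathcal Ss(x)]>0$ for $x\sim N(\theta,I_p)$ independent of $U$, for every $\theta$. Write $\theta=(\vartheta,\zeta)\in\mathbb R^r\times\mathbb R^l$, $t=|\vartheta|$ and $\omega=\langle\zeta\rangle^{-2}$.

**Step 1: Three estimates.** Let $\bar b_u=\mathbb E\,b_u(z)$. Jensen's inequality and (4) give
$$\frac{u}{l(1+u)}\,\omega\le\bar b_u\le3u\,\omega. \tag{7}$$

Let $D(v,u)=\mathbb E\operatorname{div}\big(\varphi_v(y)b_u(z)\Sigma x\big)$. Since $y\varphi_v=-v\nabla\varphi_v$,
$$\mathbb E\sum_{j\le r}\lambda_j\partial_j(y_j\varphi_v)=\varphi_{1+v}(\vartheta)\sum_{j\le r}\lambda_j\Big(\frac v{1+v}-\frac{v\vartheta_j^2}{(1+v)^2}\Big).$$
Applying (6) to the $z$ block and using $1\le\lambda_j\le\lambda_1$, we obtain
$$\kappa-\lambda_1vt^2\ \le\ \frac{D(v,u)}{\varphi_{1+v}(\vartheta)\,\bar b_u}\ \le\ T-\frac{vt^2}{(1+v)^2}. \tag{8}$$

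Finally, $\varphi_{1+v}(\vartheta)\le e^{-t^2/(2(1+v))}\le e^{-6t/5+18(1+v)/25}$. Since $\frac{18}{25}\cdot\frac23<\frac12$, for each $a\ge0$ we have
$$\mathbb E[U^a\varphi_{1+\rho U}(\vartheta)]\le C_ae^{-6t/5}\qquad\text{uniformly in }0\le\rho\le\tfrac23. \tag{9}$$

**Step 2: The narrow term.** Put $J_1=\mathbb E[U^{r/2}D(\eta U,U)]/\omega$. Use (7)–(9) together with $\varphi_{1+\eta U}(\vartheta)\ge(2\pi(1+U))^{-r/2}e^{-t^2/2}$. This gives
$$J_1\ge c_1e^{-t^2/2}-C\eta t^2e^{-6t/5}\ge c_1e^{-t^2/2}-M_1\eta\,e^{-11t/10},$$
where $c_1,M_1>0$ do not depend on $\theta$, $\eta$ or $\epsilon$.

**Step 3: The wide term.** Put $J_2=-\mathbb E[U^{r/2}D(U,U)]/\omega$. By (8),
$$J_2\ge\mathbb E\Big[U^{r/2}\varphi_{1+U}(\vartheta)\,\frac{\bar b_U}{\omega}\Big(\frac{Ut^2}{(1+U)^2}-T\Big)\Big].$$
By (7), $J_2\ge-M_2$ for a constant $M_2$. Now let $t$ be large.

- The last factor can be negative only if $U<1$ or $U>t^2/(4T)$. These events contribute at least $-Ce^{-t^2/4}$ and $-Ce^{-t^2/(16T)}$, respectively.
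- On $t\le U\le t+1$, the last factor is at least $1$. There $U^{r/2}\varphi_{1+U}(\vartheta)\bar b_U/\omega\ge e^{-t/2}/C$, and the density of $U$ is at least $t^{-1/2}e^{-t/2}/C$. This event contributes at least $t^{-1/2}e^{-t}/C$.

Hence there is a constant $t_0$, independent of $\zeta$, such that $J_2\ge e^{-11t/10}$ for $t\ge t_0$.

**Step 4: Choice of constants.** Choose $\epsilon$ with $\epsilon(M_2+1)\le c_1e^{-t_0^2/2}$. Then $c_1e^{-t^2/2}+\epsilon J_2\ge\epsilon e^{-11t/10}$ for all $\theta$. Next choose $\eta\le\epsilon/(2M_1)$. We obtain
$$2\,\mathbb E\operatorname{div}(s_0\Sigma x)=2\omega(J_1+\epsilon J_2)\ge\epsilon\,\omega\,e^{-11t/10}.$$

With $\eta$ now fixed, $|s_0|\le Ce^{-|y|^2/(2U)}b_U(z)$. Also $b_U(z)^2|x|^2\le(|y|^2+U)b_U(z)$. Therefore
$$s_0^2|x|^2\le CUe^{-3|y|^2/(4U)}b_U(z)\le CU^{1+r/2}\varphi_{2U/3}(y)b_U(z).$$
By (7) and (9), $\mathbb E[s_0^2|x|^2]\le M_3\,\omega\,e^{-6t/5}$ for a constant $M_3$. It follows that
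$$\mathbb E[\mathcal Ss(x)]\ge c(\epsilon-cM_3)\,\omega\,e^{-11t/10}>0$$
whenever $0<c<\epsilon/M_3$. Since $s_0$ is bounded, small $c$ also gives $|w-1|\le\delta$. ∎

### A.3 Theorem 4.1, Part 2

By Prop. 4.5 we may assume $p\ge3$. Let $h=\bar s*\varphi$ be the function of Lemma B.1. Since $s\ge0$, it is a subsolution in the sense of Def. B.2. As $(C_1)$ fails, Lemma B.4 gives
$$\int\bar s(x)\varphi(x)\cosh(tx_1)\,dx=\tfrac12e^{t^2/2}\big(h(te_1)+h(-te_1)\big)\le C\langle t\rangle^4 .$$
If $\bar s>0$ on a set of positive Lebesgue measure, the left side grows at least exponentially in $t$. So $\bar s=0$ almost everywhere. Since $s\ge0$, it follows that $s=0$ almost surely. ∎

### A.4 Theorem 4.2, Part 2

Again assume $p\ge3$, and take $h$ and $\mathcal L$ from App. B. Put $f=h/\varphi$. By (11), every smooth convex $\Psi$ satisfies
$$\mathcal L(\varphi\Psi(f))\ge\Psi'(f)\,\mathcal Lh. \tag{10}$$

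First choose such a $\Psi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\Psi'\le1$. Convexity gives $\Psi(v)^2\le v^2\Psi'(v)^2\le v^2\Psi'(v)$. By (10) and (12), the function $g=\varphi\Psi(f)$ satisfies
$$\mathcal Lg\ge\tfrac16\langle\theta\rangle^2g^2,\qquad 0\le g\le\max(h,0)\le18T\langle\theta\rangle^{-2}.$$
So $g$ is a subsolution, and Lemma B.5 gives $g=0$. Thus $f\le0$.

Now apply (10) with $\Psi=\exp$ and integrate against the cutoff $\chi_R$ of App. B:
$$0\le\int\chi_R\,e^f\mathcal Lh\le\int\varphi e^f\,\mathcal L^*\chi_R\le C\int_{|\theta|\ge R}\varphi\ \longrightarrow\ 0\qquad(R\to\infty).$$
Hence $\mathcal Lh=0$ everywhere. By (12), $\mathbb E_\theta[s^2|\xi|^2]=0$, so $s=0$ almost surely. ∎

### A.5 Proposition 5.1

Given $\hat\alpha_O$, the variables $y\sim N(t,1)$ and $z\sim N(\zeta,I_l)$ are independent, where $(\sqrt l\,t,\zeta)=\alpha-\hat\alpha_O$. Put $a(y)=\frac15(3-4y^2)e^{-3y^2/2}$ and $\rho=1-2/l\ge27/29$. For $s=(l-4)a(y)/|z|^2$,
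$$\operatorname{div}(s\Sigma x)=\frac{l(l-4)}{|z|^2}\big((ya)'+\rho a\big),\qquad s^2|x|^2=(l-4)^2a^2\Big(\frac{ly^2}{|z|^4}+\frac1{|z|^2}\Big).$$
The Poisson representation used in (4) gives $(l-4)\mathbb E|z|^{-4}\le\mathbb E|z|^{-2}$. So the conditional gain is at least
$$l(l-4)\,\mathbb E|z|^{-2}\cdot F(t),\qquad F(t)=\mathbb E\big[2(ya)'+2\rho a-a^2(1+y^2)\big].$$

Gaussian integration gives $\mathbb Ea=\frac15(1-\frac{t^2}8)e^{-3t^2/8}$ and $\mathbb E[ya]=-\frac{t^3}{160}e^{-3t^2/8}$. Differentiating the latter in $t$ and writing $v=t^2/4$, we get
$$\mathbb E[(ya)'+\rho a]=\tfrac15e^{-3t^2/8}\Big\{\rho-\big(\tfrac38+\tfrac\rho2\big)v+\tfrac38v^2\Big\}.$$
The expression in braces is at least $\rho-(\rho+\frac34)^2/6$, which exceeds $0.45$ for $27/29\le\rho\le1$.

Next, $(3-4u)^2(1+u)e^{-3u/2}\le9$ for $u\ge0$. For $u\le3/2$ this follows from $|3-4u|\le3$. For larger $u$, multiply the bounds $(4u-3)^2e^{-u}\le64e^{-11/4}$ and $(1+u)e^{-u/2}\le2e^{-1/2}$. Consequently
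$$\mathbb E[a^2(1+y^2)]\le\tfrac9{25}\,\mathbb Ee^{-3y^2/2}=0.18\,e^{-3t^2/8}.$$
Thus $F(t)>0$ for all $t$, which proves the first claim.

At $t=0$, exact integration gives $\mathbb E[a^2(1+y^2)]=\frac{2424}{343\cdot25\sqrt7}<0.107$, so $F(0)>0.265$. At $(t,\zeta)=0$, the lower bound on the conditional gain therefore exceeds $\frac{25}{27}\cdot0.265\,l>0.245\,l$, while $T=2l$. This lower bound is nonnegative and continuous in $(t,\zeta)$. When $\Delta=0$ and $\Sigma_O\to0$, the pair $(t,\zeta)$ tends to zero in probability, and the second claim follows. ∎

## B Additional Lemmas

For positive $\lambda_1,\dots,\lambda_r$ with sum $T$, define on $\mathbb R^r$
$$\mathcal Lg=\sum_j\lambda_j\partial_j(\partial_jg+\theta_jg),\qquad \mathcal L^*f=\sum_j\lambda_j(\partial_j^2f-\theta_j\partial_jf).$$
These operators are formal adjoints, and direct differentiation gives
$$\mathcal L(\varphi f)=\varphi\,\mathcal L^*f,\qquad \mathcal L\langle\theta\rangle^{-2}\le3T\langle\theta\rangle^{-2}. \tag{11}$$
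Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ on the unit ball. Then $\mathcal L^*\chi_R$ is bounded uniformly in $R\ge1$ and vanishes on $|\theta|<R$.

**Lemma B.1 (Mean weight).** *Let $p\ge3$, and let $w=1-s$ be a safe scalar weight. After a rescaling of the outcomes, there are laws $\mathbb P_\theta$ for the data, $\theta\in\mathbb R^p$, with the following properties. They have the same null sets as (1), $\xi\sim N(\theta,I_p)$ under $\mathbb P_\theta$, and $\bar s(x)=\mathbb E_\theta[s\mid\xi=x]$ does not depend on $\theta$. The function $h(\theta)=\mathbb E_\theta s=(\bar s*\varphi)(\theta)$ is smooth, and*
$$\mathcal Lh\ge\tfrac12\mathbb E_\theta[s^2|\xi|^2]\ge\tfrac16\langle\theta\rangle^2h^2,\qquad h\le18T\langle\theta\rangle^{-2}. \tag{12}$$

*Proof.* Rescale so that the covariance $\Omega$ of $(\xi,\hat\alpha_O)$ satisfies $\Omega\prec I_{2p}$. This does not affect the conditions $(C_k)$. Put $e=\hat\alpha_I-\alpha$. Safety says that
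$$\mathbb E[s^2|\xi|^2]\le2\,\mathbb E[s\,\xi^\top e]$$
for all $(\alpha,\Delta)$. The left side is at most $4T$, by the triangle inequality in $L^2$.

Give the mean vector $(-\Delta,\alpha+\Delta)$ the prior $N((\theta,0),I_{2p}-\Omega)$, and let $\mathbb P_\theta$ be the resulting joint law. Under it, $\xi\sim N(\theta,I_p)$, $\hat\alpha_O\sim N(0,I_p)$, the residuals and the randomization are independent. Only the law of $\xi$ depends on $\theta$.

The vector $e$ is jointly Gaussian with $(\xi,\hat\alpha_O)$, with $\operatorname{Cov}(e,\xi)=\Sigma$ and $\operatorname{Cov}(e,\hat\alpha_O)=0$. So its conditional mean given the data is $\Sigma(\xi-\theta)$. Averaging the safety inequality over the prior yields
$$\mathbb E_\theta[s^2|\xi|^2]\le2\,\mathbb E_\theta[s\,\xi^\top\Sigma(\xi-\theta)].$$
By Cauchy–Schwarz and (4),
$$(\mathbb E_\theta|s|)^2\le3\langle\theta\rangle^{-2}\,\mathbb E_\theta[s^2|\xi|^2]\le12T\langle\theta\rangle^{-2}.$$
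Thus $h$ tends to zero at infinity. Its defining integral converges absolutely for every $\theta$, so we may differentiate under the integral sign. This gives $\nabla h+\theta h=\mathbb E_\theta[s\xi]$, and then $\mathcal Lh=\mathbb E_\theta[s\,\xi^\top\Sigma(\xi-\theta)]$. The first two inequalities of (12) follow.

If the last inequality of (12) failed, $h-18T\langle\theta\rangle^{-2}$ would attain a maximum $\mu>0$. At that point, (11) gives
$$\mathcal Lh\le\mathcal L\big(18T\langle\theta\rangle^{-2}+\mu\big)\le3Th.$$
But at the same point $\mathcal Lh\ge\frac16\langle\theta\rangle^2h^2>3Th$, a contradiction. ∎

**Definition B.2.** A *subsolution* is a continuous function $g:\mathbb R^r\to[0,\infty)$ such that $\langle\theta\rangle^2g$ is bounded and, for some $c,q>0$,
$$\mathcal Lg\ge c\,g\,\big(\langle\theta\rangle^2g\big)^q\quad\text{in the sense of distributions.}$$

The next fact is standard. We include a proof for completeness.

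**Lemma B.3 (Touching from above).** *Let $g$ and $F$ be continuous, with $\mathcal Lg\ge F$ in the sense of distributions. Suppose that $V$ is $C^2$ near $\theta_0$, that $V\ge g$ near $\theta_0$, and that $V(\theta_0)=g(\theta_0)$. Then $\mathcal LV(\theta_0)\ge F(\theta_0)$.*

*Proof.* Adding $|\theta-\theta_0|^4$ to $V$ makes the contact strict. For a standard mollifier $\psi_\epsilon$,
$$\mathcal L(g*\psi_\epsilon)=(\mathcal Lg)*\psi_\epsilon+g*\sum_j\lambda_j\partial_j(x_j\psi_\epsilon).$$
The last kernel has integral zero, bounded $L^1$ norm and shrinking support. Hence $\mathcal L(g*\psi_\epsilon)\ge F-o(1)$ locally uniformly. The function $g*\psi_\epsilon-V$ has local maxima at points $\theta_\epsilon\to\theta_0$. At those points, $\mathcal L(g*\psi_\epsilon-V)\le T(g*\psi_\epsilon-V)=o(1)$. Let $\epsilon\to0$. ∎

**Lemma B.4 (Gaussian decay in a dominant direction).** *Suppose that $\lambda_1\ge\lambda_2+\dots+\lambda_r$, and write $\theta=(t,\theta')$. Every subsolution satisfies*
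$$g(t,\theta')\le C\langle t\rangle^4e^{-t^2/2}\langle\theta'\rangle^{-2}.$$

*Proof.* For $|t|\le5$, the claim follows from the boundedness of $\langle\theta\rangle^2g$. By reflection, it remains to treat $t\ge5$. For $\epsilon>0$ and $0<\delta\le1$, define
$$V_0=Mt^4e^{-t^2/2}\langle\theta'\rangle^{-2},\qquad V_1=\epsilon\,t^\delta(t^{-2}+6t^{-4}),\qquad V=V_0+V_1.$$
Fix $M$ so that $g\le V_0$ on $\{t=5\}$. By (11), applied separately in $t$ and $\theta'$,
$$\mathcal LV_0\le\big\{\lambda_1(12t^{-2}-4)+3(T-\lambda_1)\big\}V_0\le\lambda_1(12t^{-2}-1)V_0\le0.$$
Since $T\le2\lambda_1$, we also have
$$\mathcal LV_1\le\lambda_1(V_1''+tV_1'+2V_1)\le\lambda_1\big\{\delta V_1+\epsilon t^\delta(120t^{-6}-6t^{-4})\big\}\le\lambda_1\delta V_1.$$
So $\mathcal LV\le\lambda_1\delta V$ on $\{t\ge5\}$. Choose $\delta<c\epsilon^q/\lambda_1$.

On this half-space, $g/V\le C\epsilon^{-1}\langle\theta\rangle^{-\delta}$, which tends to zero at infinity. Suppose that $\mu=\sup g/V>1$. The supremum is then attained at a point with $t>5$, where $\mu V$ touches $g$ from above. At that point $\langle\theta\rangle^2g\ge t^2V_1\ge\epsilon$, and Lemma B.3 gives
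$$\lambda_1\delta\,g\ge\mathcal L(\mu V)\ge c\,\epsilon^qg>0.$$
This contradicts the choice of $\delta$. Hence $g\le V_0+\epsilon(t^{-1}+6t^{-3})$ for every $\epsilon>0$. Let $\epsilon\to0$. ∎

**Lemma B.5 (Liouville property).** *If $\lambda_k\ge\sum_{j>k}\lambda_j$ for all $k\le r$, every subsolution on $\mathbb R^r$ is zero.*

*Proof.* We use induction on $r$. Let $g$ be a subsolution, and put $g_1(\theta')=\int g(t,\theta')\,dt$. By Lemma B.4 and dominated convergence, $g_1$ is continuous and $\langle\theta'\rangle^2g_1$ is bounded.

Test the inequality for $g$ against $\chi_R(t)\psi(\theta')$, where $\psi\ge0$ is smooth and compactly supported. By Lemma B.4, the terms with derivatives in $t$ vanish as $R\to\infty$. Let $\mathcal L'$ be the operator with coefficients $\lambda_2,\dots,\lambda_r$, and put $u=\langle\theta'\rangle^2g$. We obtain
$$\mathcal L'g_1\ge c\,\langle\theta'\rangle^{-2}\int u^{1+q}\,dt$$
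in the sense of distributions. If $r=1$, the left side is zero, so $g=0$.

For $r>1$, Lemma B.4 bounds $\int u^{1/2}dt$ uniformly in $\theta'$. Hölder's inequality therefore gives
$$\Big(\int u\,dt\Big)^{1+2q}\le\Big(\int u^{1+q}dt\Big)\Big(\int u^{1/2}dt\Big)^{2q}\le C\int u^{1+q}dt.$$
It follows that $\mathcal L'g_1\ge c'g_1(\langle\theta'\rangle^2g_1)^{2q}$ for some $c'>0$. So $g_1$ is a subsolution on $\mathbb R^{r-1}$. By induction $g_1=0$, and hence $g=0$. ∎

## C Parameters Arising from the Structural Model

Fix $\sigma_I^2>\sigma_O^2>0$ and put $v=\sigma_I^2-\sigma_O^2$. Given any $\alpha$ and any $\Delta\ne0$, take a scalar confounder $Z\sim N(0,1)$, choose $\gamma^2\in(v,\sigma_I^2)$, and set
$$\Sigma_X=\frac{v}{|\Delta|^2}I_p,\qquad B=\frac{\Sigma_X\Delta}{\gamma},\qquad \operatorname{Cov}(N_X)=\Sigma_X-BB^\top,\qquad \operatorname{Var}(N_Y)=\sigma_I^2-\gamma^2.$$
The matrix $\operatorname{Cov}(N_X)$ is positive definite because $B^\top\Sigma_X^{-1}B=v/\gamma^2<1$. This structural model has confounding bias $\Sigma_X^{-1}B\gamma=\Delta$. Its residual variances are $\sigma_I^2$ under intervention and $\sigma_I^2-\Delta^\top\Sigma_X\Delta=\sigma_O^2$ under observation.

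Thus, conditionally on the designs, every $(\alpha,\Delta)$ with $\Delta\ne0$ occurs with these fixed variances. By Fatou's lemma, safety for all $\Delta\ne0$ implies safety at $\Delta=0$. A weight that is conditionally safe over all structural models is therefore safe in the sense of Def. 3.1 for these variances, and the impossibility results apply to it.
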